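# Sharp Covering Numbers for Reinforcement Learning with Known Invariances

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret analysis of kernel optimistic value iteration rests on the covering number of its class of $Q$-functions. For a kernel invariant under a group $G$, with eigenvalues $O((m|G|)^{-p})$, Cioba et al. (2026) bound the log-covering number of the exploration bonuses by $\tilde O(x^{2/(p-1)})$, where $x$ is of order $B^2/(\epsilon^2|G|^p)$. We lower the exponent to $\max\{1/(p-1),\,2/p\}$ for Hölder kernels on finite-dimensional domains. More generally, we determine the worst-case log-covering number, up to logarithmic factors, as a function of the size of the domain. For Matérn kernels we give a geometric formula valid for every compact group of orthogonal symmetries. Finally, we show that the minimax regret under polynomial decay alone is $\Theta(T^{(p+3)/(2p+2)}|G|^{-p/(p+1)})$, for a fixed horizon and large $T$.

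## 1 INTRODUCTION

Optimistic algorithms for reinforcement learning (RL) regress on value functions that were fitted to the same data. Their confidence bounds are therefore made uniform over a class of functions, each the sum of a predictor and an exploration bonus. In kernel-based RL, the covering number of this class is polynomially large on the logarithmic scale, and it affects the exponent of the regret bound (Yang et al., 2020).

Known symmetries make the class smaller. Consider predictors of norm at most $R$, bonus multipliers at most $B$, and an invariant kernel with eigenvalues $O((m|G|)^{-p})$. The main theorem of Cioba et al. (2026) gives

$$\log\mathcal N(\epsilon,B,R,G)=\tilde O\Big(x_R^{\frac1{p-1}}+x_B^{\frac2{p-1}}\Big),\qquad x_R=1+\frac{R^2}{\epsilon^2|G|^p},\quad x_B=1+\frac{B^2}{\epsilon^2|G|^p}.\tag{1}$$

The second term comes from keeping $x_B^{1/(p-1)}$ features and recording every entry of a covariance matrix on them.

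How large is this class really, and how much regret can symmetry save? We show that recording the whole matrix is wasteful unless the domain is exponentially large, and we prove matching bounds for both questions.

**Contributions:**

1. We bound the covering number for an arbitrary kernel (Theorem 1). For Hölder kernels on bounded subsets of $\mathbb R^d$, this replaces (1) by
$$\log\mathcal N(\epsilon,B,R,G)=\tilde O\Big(x_R^{\frac1p}+x_B^{\max\{\frac1{p-1},\frac2p\}}\Big).\tag{2}$$
Both exponents are smaller for every $p>1$. For $p\le2$, the bonus term is the square root of the one in (1).
2. We prove matching lower bounds, including the change of exponent at $p=2$ (Theorem 2).
3. We determine the covering number of invariant Matérn kernels for every closed $G\subseteq O(d)$, with no spectral assumption (Theorem 3).
4. We deduce a better regret bound for optimistic value iteration (Corollary 1), and find the minimax dependence of the regret on $T$ and $|G|$ (Theorem 4).

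## 2 RELATED WORK

**Regret Bounds in Kernel-Based RL.** Yang et al. (2020) introduced kernel optimistic value iteration (KOVI), and Vakili (2024) asked for the optimal regret in this setting. Whitehouse et al. (2023) obtained the exponent $(p+3)/(2p+2)$ for bandits by letting the regularization grow with $T$. Maran et al. (2024) reached this exponent for Matérn MDPs. Hu and Simchi-Levi (2026) found the smaller, minimax exponent for Sobolev kernels. Both of these RL results rely on local polynomial approximation. For general polynomial eigendecay, Pavlovic et al. (2026) obtain the exponent $1-\frac{(p-1)^2}{2p(p+1)}$, even from preference feedback. Corollary 1 borrows their joint tuning of regularization and covering scale. Theorem 4 uses global optimism (Zanette et al., 2020; Jin et al., 2021) and the hypercube lower bound for linear bandits (Lattimore and Szepesvári, 2020, Chapter 24).

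**Covering Numbers.** For trivial $G$, the exponents in (1) appear in Vakili and Olkhovskaya (2023), following Yang et al. (2020). They are still the ones used by Pavlovic et al. (2026), and we know of no earlier improvement for the bonus class. The exponent $1/p$ for an RKHS ball is familiar (Birman and Solomjak, 1967; Williamson et al., 2001), so our contribution concerns the bonuses. We encode a function by the mistakes of an online learner, as in Zhang (2002). The learner is matrix exponentiated gradient (Tsuda et al., 2005), which Aaronson et al. (2018) applied to quantum states. Alon and Klartag (2017) solve a related compression problem for inner products.

**Invariant Kernel Methods.** Tahmasebi and Jegelka (2023) express the benefit of invariance in regression through the volume and dimension of the quotient space. Brown et al. (2024) study invariant kernel bandits, and Cioba et al. (2026) carry that approach to RL.

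## 3 PRELIMINARIES AND PROBLEM FORMULATION

### 3.1 Episodic Markov Decision Processes

An MDP has states $\mathcal S$, actions $\mathcal A$, horizon $H$, transitions $P_h$ and deterministic rewards $r_h:\mathcal Z\to[0,1]$, where $\mathcal Z=\mathcal S\times\mathcal A$. The initial state $s_1^t$ of episode $t$ may depend on the past. The learner then follows a policy $\pi^t$ and visits the pairs $z_h^t=(s_h^t,a_h^t)$. Its regret is

$$\mathcal R(T)=\sum_{t=1}^T\big(V_1^\star(s_1^t)-V_1^{\pi^t}(s_1^t)\big).$$

As usual, we assume that maxima over actions are attained and can be selected measurably.

### 3.2 Kernel-Based RL with Symmetries

A finite group $G$ acts on $\mathcal S$ and $\mathcal A$. Given a kernel with $k(gz,gz')=k(z,z')$, put

$$k_G(z,z')=\frac1{|G|}\sum_{g\in G}k(gz,z').$$

Its RKHS $\mathcal H$, assumed separable, is the subspace of invariant functions in $\mathcal H_k$. We write $\phi(z)=k_G(z,\cdot)$ and normalize so that $\|\phi(z)\|\le1$. For a finite list $X$ of points and $\lambda\ge1$, define

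$$\Lambda_X=\lambda I+\sum_{z\in X}\phi(z)\otimes\phi(z),\qquad \sigma_X(z)=\sqrt\lambda\,\|\phi(z)\|_{\Lambda_X^{-1}}.$$

Thus $\sigma_X$ is the usual posterior standard deviation. Two functions of a scale $u>0$ describe the kernel.

- The *width dimension* $w(u)$ is the least dimension of a subspace $E\subseteq\mathcal H$ with $\sup_z\operatorname{dist}(\phi(z),E)\le u$. We assume it is finite.
- The *domain entropy* $\ell(u)$ is one plus the logarithm of the least number of points whose features form a $u$-net of $\phi(\mathcal Z)$.

A volume comparison gives

$$\ell(3u)\le1+w(u)\log(3/u)\qquad(u\le1).\tag{3}$$

If $\mathcal Z\subset\mathbb R^d$ is bounded and $k$ is Hölder continuous, then $\ell(u)=O(\log(e/u))$ for $u\le1$. The constant does not depend on $G$, because averaging contracts distances between features.

### 3.3 Main Technical Assumptions

**Assumption 1.** For every $h$ and every invariant measurable $V:\mathcal S\to[0,H]$, we have $\|r_h+P_hV\|_{\mathcal H}\le C_1H$.

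This follows from the first assumption of Cioba et al. when the transition densities are taken with respect to a finite measure. We use it only for the regret bounds.

**Assumption 2 (Decay Profile).** For some $p>1$ and all $u>0$,

$$w(u)\le C_0\Big(1+(u^2|G|^p)^{-\frac1{p-1}}\Big).$$

Cioba et al. assume Mercer eigenvalues $\lambda_m=O((m|G|)^{-p})$, and their proof uses uniformly bounded eigenfunctions. The first $n$ eigenfunctions then leave a squared residual $O(|G|^{-p}n^{1-p})$, so Assumption 2 holds. In the other direction, the Mercer eigenvalues for any probability measure satisfy

$$\sum_{m>w(u)}\lambda_m\le u^2,\tag{4}$$

since the leading eigenspace minimizes the mean squared residual.

Unless stated otherwise, implicit constants depend only on $p$ and on $C_0,C_1\ge1$.

### 3.4 LSVI Algorithm

Let $\Lambda_h^t$ and $\sigma_h^t$ correspond to the list $(z_h^i)_{i<t}$. The ridge estimate of $r_h+P_hV$ is

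$$\widehat Q_h^t[V]=(\Lambda_h^t)^{-1}\sum_{i<t}\phi(z_h^i)\big(r_h(z_h^i)+V(s_{h+1}^i)\big).$$

Write $[\cdot]_0^c$ for clipping to $[0,c]$. Starting from $V_{H+1}^t=0$, KOVI computes

$$Q_h^t=\big[\widehat Q_h^t[V_{h+1}^t]+\beta\sigma_h^t\big]_0^{H-h+1},\qquad V_h^t(s)=\max_aQ_h^t(s,a),$$

and acts greedily.

## 4 THEORETICAL ANALYSIS

### 4.1 Information Gain

Let $\Gamma=\sup_{|X|\le T}\log\det(\Lambda_X/\lambda)$. We need the following variant of the bound of Brown et al. (2024), with explicit dependence on $\lambda$. It is proved in Appendix D.

**Lemma 1.** Under Assumption 2, $\Gamma=O\big(\log(eT)+(T/\lambda)^{1/p}/|G|\big)$.

### 4.2 Covering Number of Function Class

The class of optimistic $Q$-functions is

$$\mathcal Q(B,R)=\big\{[Q_0+\beta\sigma_X]_0^H:\ \|Q_0\|_{\mathcal H}\le R,\ \beta\in[0,B],\ X\text{ a finite list}\big\}.$$

Let $\mathcal N=\mathcal N(\epsilon,B,R,G)$ be the least size of a subset that is an $\epsilon$-net in the supremum norm. As in (1), we seek bounds that are uniform in the length of $X$. Define

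$$\mu_\eta(u)=\min\Big\{w(u),\ \frac{\ell(\eta)u^2}{\eta^2}\Big\},\qquad 
\Psi_p(x,\ell)=\begin{cases}\ell\,x^{1/(p-1)},&1<p\le2,\\ (\ell x)^{2/p},&p\ge2.\end{cases}$$

**Theorem 1.** Let $0<\epsilon\le\min\{B,R\}$. Put $\eta_R=\epsilon/(16R)$, $\eta_B=\epsilon/(16B)$, $\eta_*=\min\{\eta_R,\eta_B\}$ and $L=\log\big((2+w(\eta_*))/\eta_*\big)$.

(a) For every kernel, with an absolute constant $C$,
$$\log\mathcal N\le CL^4\Big(1+\sup_{u\ge\eta_R}\mu_{\eta_R}(u)+\sup_{u\ge\eta_B}w(u)\mu_{\eta_B}(u)\Big).$$

(b) Under Assumption 2, $L=O(\log(1/\eta_*))$ and
$$\log\mathcal N=O\Big(L^4\Big[\big(\ell(\eta_R)\,x_R\big)^{1/p}+\Psi_p\big(x_B,\ell(\eta_B)\big)\Big]\Big).$$

The proof is in Appendix A. When $\ell$ is logarithmic, part (b) is (2). On an arbitrary domain, substituting (3) recovers (1) up to logarithmic factors. The next result shows that the bound is sharp in both cases and throughout the range between them.

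**Theorem 2.** Let $B,R\le H$.

(a) Every kernel satisfies $\log\mathcal N\ge w(12\epsilon/B)\log2$.

(b) For each $p>1$ there are $c,C>0$ with the following property. Let $G$ be any finite group, $x_B\ge C$, and $\log x_B\le\ell\le x_B^{1/(p-1)}$. Then some invariant kernel on a finite domain satisfies Assumption 2 with $C_0=1$, has domain entropy at most $C\ell$ at all scales, and has
$$\log\mathcal N\ge c\,\Psi_p(x_B,\ell).$$
The same statement holds with $x_R$ in place of $x_B$ and the lower bound $c(\ell x_R)^{1/p}$.

The proof is in Appendix B. By (4), part (a) gives $\log\mathcal N=\Omega(x_B^{1/(p-1)})$ for large $x_B$ whenever $\lambda_m=\Omega((m|G|)^{-p})$. For $p\le2$, the bonus term of (2) is therefore sharp for *each* kernel with this decay.

For $p>2$ the answer depends on more than the spectrum, and we settle the Matérn case. Let $G\subseteq O(d)$ be any closed subgroup, with $k_G$ defined by Haar averaging. The *tube* of radius $\rho$ around an orbit is

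$$\mathcal T(z,\rho)=\{y\in\mathbb R^d:\operatorname{dist}(y,Gz)<\rho\}.$$

Let $\rho_\eta(z)$ be the unique positive solution of

$$\rho^{2\nu+d}=\eta^2\operatorname{vol}\mathcal T(z,\rho).$$

Let $M_G(\eta)$ be the largest number of pairwise disjoint tubes $\mathcal T(z,\rho_\eta(z))$ with $z\in\mathcal Z$.

**Theorem 3.** Let $k$ be a Matérn kernel of smoothness $\nu>0$ on $\mathbb R^d$. There is a constant $C$, depending only on $k$, with the following property. For every closed $G\subseteq O(d)$, every nonempty compact invariant subset $\mathcal Z$ of the unit ball, all $R\le B\le H$ and all $\epsilon\le B/C$,

$$M_G\Big(\frac{C\epsilon}B\Big)\log2\ \le\ \log\mathcal N\ \le\ C\,M_G\Big(\frac{\epsilon}{CB}\Big)\log\frac B\epsilon.$$

If $G$ is finite and $\operatorname{vol}\mathcal Z>0$, then for all sufficiently small $\eta$,

$$M_G(\eta)\asymp\operatorname{vol}(\mathcal Z)\,(\eta^2|G|^p)^{-\frac1{p-1}},\qquad p=1+\frac{2\nu}d,$$

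with constants depending only on $\nu$ and $d$.

The proof is in Appendix C. For Matérn kernels and finite groups, the bonus exponent is thus half of the one in (1), at every smoothness.

### 4.3 Regret Bounds and Discussions

Put $\tau=T/|G|^p$ and suppose $\tau\ge1$. Both results below are proved in Appendix D.

**Corollary 1.** Suppose Assumptions 1 and 2 hold and $\ell(u)=O(\log(e/u))$ for $u\le1$. With $\beta=(C_1+1)H$ and a suitable $\lambda$, KOVI satisfies, with probability at least $1-\delta$,

$$\mathcal R(T)=\tilde O\big(H^2\sqrt T\,\tau^{\kappa}\big),\qquad 
\kappa=\begin{cases}\frac{2p-1}{2p^2},&1<p\le2,\\[2pt] \frac3{2(p+2)},&p\ge2.\end{cases}$$

**Theorem 4.** Under Assumptions 1 and 2 alone, there is an algorithm that satisfies, with probability at least $1-\delta$,

$$\mathcal R(T)=O\Big(H^2\,T^{\frac{p+3}{2p+2}}\,|G|^{-\frac p{p+1}}+H^2\sqrt T\log\frac{eHT}\delta\Big).$$

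Conversely, let $p>1$, $H\ge2$, $G$ finite and $T\ge|G|^p$. There is an invariant kernel satisfying Assumption 2 with $C_0=4$ for which every algorithm has

$$\mathbb E\,\mathcal R(T)=\Omega\Big(H\,T^{\frac{p+3}{2p+2}}\,|G|^{-\frac p{p+1}}\Big)$$

on some MDP satisfying Assumption 1 with $C_1=4$.

**Remarks.** The regret bound used by Cioba et al. contains the term $\Gamma\sqrt T$, which they bound by $\sqrt T\,\tau^{1/p}$. This is not sublinear for $p\le2$, even before the covering number is included. Corollary 1 is sublinear for all $p>1$, for the same algorithm. Theorem 4 replaces $\tau^{1/p}$ by $\tau^{1/(p+1)}$, with no covering term. At the optimal rate in $T$, the gain from symmetry is exactly $|G|^{p/(p+1)}$.

### 4.4 Limitations

The covering bounds leave logarithmic gaps, and the lower bounds use long data lists. They do not exclude better bounds for a prescribed small $T$. The hard kernels in Theorems 2(b) and 4 are built for the purpose, and we do not claim these lower bounds for inner-product kernels in fixed dimension.

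The algorithm of Theorem 4 is not computationally efficient, and its two bounds differ by a factor $H$. Its hard instance has exponentially many actions. Particular kernels can allow smaller regret, as Sobolev kernels do (Hu and Simchi-Levi, 2026).

## 5 CONCLUSION

We have determined the worst-case size of the optimistic function class in terms of spectral decay, group order and domain entropy. On finite-dimensional domains, its log-covering number is polynomially smaller than earlier bounds. We have also found the minimax regret in $T$ and $|G|$ under polynomial decay. The sharp dependence of the covering number on the amount of data, and of this regret on the horizon, is not settled here.

## A Proof of Theorem 1

Fix $\eta\le1/16$. In the two lemmas below, $\ell=\ell(\eta)$, $L=\log((2+w(\eta))/\eta)$, and

$$A=\sup_{u\ge\eta}\mu_\eta(u),\qquad A'=\sup_{u\ge\eta}w(u)\mu_\eta(u).$$

**Lemma 2 (RKHS Ball).** The unit ball of $\mathcal H$ can be encoded with $\exp(O(L^2(1+A)))$ codewords so that the codeword determines the function within $4\eta$.

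**Lemma 3 (Uncertainty Class).** The functions $z\mapsto\|\Sigma^{1/2}\phi(z)\|$, for operators $0\preceq\Sigma\preceq I$, can be encoded with $\exp(O(L^4(1+A')))$ codewords so that the codeword determines the function within $3\eta$.

*Proof of Theorem 1.* We have $\beta\sigma_X=B\|\Sigma^{1/2}\phi\|$ with $\Sigma=(\beta/B)^2\lambda\Lambda_X^{-1}\preceq I$. Apply Lemma 2 at $\eta_R$ and Lemma 3 at $\eta_B$. Clipping is a contraction, so two members of $\mathcal Q(B,R)$ with the same codewords differ by at most $8R\eta_R+6B\eta_B\le\epsilon$. This proves (a).

For (b), put $y=(\eta^2|G|^p)^{-1}$ and $t=u^2/\eta^2\ge1$. If $t\ge y$, then $w(u)=O(1)$. Otherwise $w=w(u)=O((y/t)^{1/(p-1)})$. Bounding a minimum by a weighted geometric mean gives

$$\mu_\eta(u)\le w^{1-1/p}(\ell t)^{1/p}=O\big((\ell y)^{1/p}\big).$$

For $p\le2$ we have $w\mu_\eta(u)\le w\ell t=O(\ell y^{1/(p-1)})$. For $p\ge2$ we have $w\mu_\eta(u)\le w^{2-2/p}(\ell t)^{2/p}=O((\ell y)^{2/p})$. ∎

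**A decomposition used in both lemmas.** Let $J=\lceil\log_2(1/\eta)\rceil$ and $u_j=2^{J-j}\eta$, so that $u_1<1\le u_0$. Let $F_0=\{0\}$. Let $F_j$ be the sum of $F_{j-1}$ and a subspace attaining $w(u_j)$, and put $E_j=F_j\ominus F_{j-1}$.

Then $\dim E_j\le w(u_j)$, and the component of $\phi(z)$ in $E_j$ has norm at most $u_{j-1}=2u_j$. The projection $\Pi$ onto $F_J$ satisfies $\|\phi(z)-\Pi\phi(z)\|\le\eta$.

Call $j$ a *head* index if $w(u_j)\le\ell u_j^2/\eta^2$, and a *tail* index otherwise. The head and tail spaces are the corresponding sums of the $E_j$. Let $D$ be one plus the dimension of the head space. The definitions give

$$D\le1+J\min\{A,\sqrt{A'}\},\qquad \sum_{\rm tail}u_j^2\le\frac{J\eta^2A}\ell,\qquad \sum_{\rm tail}w(u_j)u_j^2\le\frac{J\eta^2A'}\ell.\tag{5}$$

Also $J=O(L)$ and $\log D=O(L)$.

Fix a set $Y\subseteq\mathcal Z$ of at most $e^\ell$ points whose features form an $\eta$-net. Both classes consist of 1-Lipschitz functions of $\phi(z)$. Replacing $z$ by its nearest point of $Y$, and $\phi$ by $\Pi\phi$, therefore costs at most $2\eta$.

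*Proof of Lemma 2.* Record the head component of $f$ within $\eta$, using at most $(3/\eta)^D$ codewords. Let $f'$ and $\psi(z)$ be the tail components of $f$ and $\phi(z)$. Then $\|\psi(z)\|^2\le\rho^2:=4\sum_{\rm tail}u_j^2$.

Start from $g=0$. While some $z\in Y$ has $|\langle f'-g,\psi(z)\rangle|>\eta$, add $\pm\eta\psi(z)/\rho^2$ to $g$, with the sign of that inner product. Each step lowers $\|f'-g\|^2$ by at least $\eta^2/\rho^2$. By (5), there are at most $4JA/\ell$ steps. Each is specified by a point of $Y$ and a sign, so there are $\exp(O(JA))$ possible sequences. The total error is at most $4\eta$. ∎

*Proof of Lemma 3.* On $F_J$, let $W$ act on each $E_j$ as multiplication by $2\sqrt J\,u_j$. Put

$$v(z)=W^{-1}\Pi\phi(z),\qquad S=W\,\Pi\Sigma\Pi\,W.$$

Then $\|v(z)\|\le1$ and $0\preceq S\preceq W^2\preceq4JI$. Moreover,

$$v(z)^\top Sv(z)=\|\Sigma^{1/2}\Pi\phi(z)\|^2\le1.$$

It suffices to encode the square roots of these numbers within $\eta$ on $Y$. Our potential is

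$$\Delta(S')=\operatorname{tr}\big(S\log S-S\log S'-S+S'\big),\qquad S'\succ0,$$

which is nonnegative by Klein's inequality.

*Step 1: the starting point.* Let $S_1,S_2$ be the head and tail diagonal blocks of $S$, and let $W_2$ be the tail block of $W$. By (5),

$$\operatorname{tr}S_2\le t_2:=\operatorname{tr}W_2^2\le4J^2\eta^2A'/\ell.$$

In a fixed orthonormal basis, round the entries of $S_1$ to the nearest multiples of $\xi=\eta^2/(100D^2)$, and add $D\xi I$. The result $S_1'$ satisfies $S_1'\succ S_1$ and $\operatorname{tr}(S_1'-S_1)\le\eta^2/50$. It takes at most $\exp(O(D^2L))$ values. Set $S^0=S_1'\oplus W_2^2$.

For any $\alpha>0$, the Cauchy–Schwarz inequality gives

$$S\preceq(1+\alpha)S_1\oplus(1+\alpha^{-1})S_2\preceq(1+\alpha)S_1'\oplus(1+\alpha^{-1})W_2^2.$$

The logarithm is operator monotone. Passing to a limit if $S$ is singular, we obtain

$$\operatorname{tr}(S\log S)\le\operatorname{tr}(S\log S^0)+\alpha\operatorname{tr}S_1+t_2\log(1+\alpha^{-1}).$$

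Take $\alpha=\eta^2/(200JD)$. Since $\operatorname{tr}S_1\le4JD$,

$$\Delta(S^0)\le\frac{\eta^2}{25}+t_2\big(1+\log(1+\alpha^{-1})\big)\le\eta^2\Big(\frac1{25}+O\Big(\frac{L^3A'}\ell\Big)\Big).\tag{6}$$

*Step 2: correcting a mistake.* Suppose the current matrix $S'$ errs at some $z\in Y$. That is, with $v=v(z)$, $a=v^\top Sv$ and $b=v^\top S'v$, we have $|\sqrt a-\sqrt b|>\eta$. Choose $\theta$ with the sign of $a-b$ such that $|\theta|$ is a power of two and

$$\frac{|a-b|}{4(a+b)}\le|\theta|\le\frac{|a-b|}{2(a+b)}.$$

Since $a\le1$,

$$\frac{|a-b|}{a+b}\ge\frac{|\sqrt a-\sqrt b|}{\sqrt a+\sqrt b}\ge\frac\eta{2+\eta}.$$

Hence $\eta/12\le|\theta|\le1/2$, and $\theta$ takes $O(J)$ values.

Replace $S'$ by $S''=\exp(\log S'+\theta vv^\top)$. As $\|v\|\le1$, convexity gives $e^{\theta vv^\top}\preceq I+(e^\theta-1)vv^\top$. The Golden–Thompson inequality $\operatorname{tr}e^{M+N}\le\operatorname{tr}(e^Me^N)$ then yields $\operatorname{tr}S''\le\operatorname{tr}S'+(e^\theta-1)b$. Using $e^\theta-1\le\theta+\theta^2$,

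$$\Delta(S'')-\Delta(S')\le-\theta(a-b)+\theta^2b\le-\frac{|\theta||a-b|}2\le-\frac{(a-b)^2}{8(a+b)}\le-\frac{\eta^2}8.$$

*Step 3: counting.* By (6), no mistake remains after at most $8/25+O(L^3A'/\ell)$ corrections. The number of corrections is an integer, so it is $O(L^3A'/\ell)$. Each correction is specified by a pair $(z,\theta)$, for which there are $O(Je^\ell)$ choices.

The codeword consists of $S_1'$ and the sequence of corrections, which together determine the final matrix. By (5), the logarithm of the number of codewords is $O(D^2L+L^4A')=O(L^4(1+A'))$. ∎

## B Proof of Theorem 2

For a finite set $X$, write $d_X(z)=\operatorname{dist}(\phi(z),\operatorname{span}\phi(X))$. If each point of $X$ is repeated $t$ times and $t\to\infty$, then $\lambda\Lambda^{-1}$ converges in operator norm to the projection onto $\phi(X)^\perp$. Thus $[Bd_X]_0^H$ is a uniform limit of members of $\mathcal Q(B,R)$. Any finite family of such functions with pairwise distances greater than $2\epsilon$ has size at most $\mathcal N$.

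**Lemma 4.** Let $B\le H$. If each of $\phi(z_1),\dots,\phi(z_n)$ is at distance at least $3\epsilon/B$ from the span of the others, then $\mathcal N\ge2^n$.

*Proof.* We may assume $n\ge1$, which forces $3\epsilon\le B\le H$. Let $X$ range over the subsets of these points. Then $[Bd_X(z_i)]_0^H$ is zero if $z_i\in X$, and at least $3\epsilon$ otherwise. ∎

*Proof of (a).* We use the classical maximal-volume argument. Let $u=6\epsilon/B$ and $n=w(2u)$. Write $K_X$ for the Gram matrix of $X$, with $\det K_\emptyset=1$. Among sets of size at most $n$, choose $X$ for which $u^{-2|X|}\det K_X$ is at least a quarter of its supremum.

Adding a point $z$ multiplies this quantity by $d_X(z)^2/u^2$. If $|X|<n$, it follows that $d_X\le2u$ everywhere, which contradicts $w(2u)=n$. So $|X|=n$. Comparing $X$ with $X\setminus\{z\}$ gives $d_{X\setminus\{z\}}(z)\ge u/2$ for each $z\in X$. Lemma 4 now applies. ∎

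*Proof of (b).* Let $2\le b\le m\le n$ be powers of two, chosen at the end, and put $u=n^{(1-p)/2}|G|^{-p/2}\le1$. We define a kernel $k_0$ on a finite set $\mathcal Z_0$ by listing its feature vectors.

*Test points.* Split the coordinates of $\mathbb R^n$ into consecutive blocks of size $b$. For each pair of blocks, equal or not, take a symmetric $1/4$-net of the unit sphere of their span. Let $Y$ be the union of these nets. We can arrange $|Y|\le2n^29^{2b}$. The test points have features $uy$, for $y\in Y$.

*Auxiliary points.* Let $t_{j,i}$, for $1\le j\le n$ and $1\le i<n$, be orthonormal vectors orthogonal to $\mathbb R^n$. Set $t_{j,0}=t_{j,n}=0$. Let $\mathcal G$ be a grid in $[-1,1]$ of spacing $c'/n^2$, for a small absolute constant $c'$. For $1\le i,j\le n$ and $a\in\mathcal G$, the point $(j,i,a)$ has feature

$$\frac{u'}2\big(\gamma ae_i+t_{j,i}-t_{j,i-1}\big),\qquad u'=n^{1-p}|G|^{-p/2}\le u.$$

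Here $e_i$ is the standard basis of $\mathbb R^n$, and $\gamma\in(0,1]$ will be small.

*The assumptions.* All features have norm at most $u$, lie within $u'$ of $\mathbb R^n$, and belong to a space of dimension $n^2$. Therefore

$$w(v)\le(v^2|G|^p)^{-1/(p-1)}\qquad\text{for every }v>0.$$

By (4), the eigenvalue condition of Cioba et al. holds as well. Furthermore, $\log|\mathcal Z_0|=O(b+\log n)$.

Put $\mathcal Z=G\times\mathcal Z_0$, with $G$ acting on the first factor, and let $k=|G|\,\mathbf 1[g=g']\,k_0$. Then $k_G=k_0$, so these properties carry over.

*A separated family.* We use Proposition 8 of Pajor (1998), a result going back to Szarek. For $1\le r\le m/2$, covering the rank-$r$ orthogonal projections of $\mathbb R^m$ by Frobenius balls of radius $t\sqrt r$ requires at least $(c/t)^{r(m-r)}$ balls, where $c$ is absolute. Hence there are at least $e^{m^2/4}$ projections of rank $m/2$ at pairwise Frobenius distance at least $c_0\sqrt m$. Direct sums of $n/m$ of them give at least $e^{nm/4}$ projections of $\mathbb R^n$.

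Let $P\ne P'$ be two of these. Some $b\times b$ block of $P-P'$ has squared Frobenius norm at least $c_0^2b^2/m$, and hence operator norm at least $c_0\sqrt{b/m}$. The principal submatrix on the corresponding pair of coordinate blocks has at least this norm. The quadratic form of a symmetric matrix attains at least half its norm, in absolute value, on a $1/4$-net. So some $y\in Y$ has $|y^\top(P-P')y|\ge\frac{c_0}2\sqrt{b/m}$, and therefore

$$\big|\,\|(I-P)y\|-\|(I-P')y\|\,\big|\ge\frac{c_0}4\sqrt{b/m}.\tag{7}$$

*Realizing the family by data.* Round an orthonormal basis of the range of $P$ to vectors $a^1,\dots,a^{n/2}\in\mathcal G^n$. They remain linearly independent, and the projection onto their span is within $O(c'/n)$ of $P$ in operator norm.

Let $X$ consist of the points $(j,i,a_i^j)$ with $j\le n/2$ and $i\le n$. Taking partial sums in $i$ shows that $\operatorname{span}\phi(X)$ is generated by

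$$a^j\qquad\text{and}\qquad t_{j,i}+\gamma\sum_{i'\le i}a^j_{i'}e_{i'}\qquad(j\le n/2,\ i<n).$$

These generators are linearly independent at $\gamma=0$, so the projection onto their span is continuous there. Choose $c'$ small and then $\gamma$ small. For each of the finitely many $P$, the value of $d_X$ at every test point $uy$ is then within $\frac{c_0}{16}u\sqrt{b/m}$ of $u\|(I-P)y\|$.

Clipping is inactive because $Bu\le H$. By (7), we obtain at least $e^{nm/4}$ functions $Bd_X$ at pairwise distance at least $c_1Bu\sqrt{b/m}$, for an absolute constant $c_1\le3/16$.

*The RKHS ball.* Take $2^n$ vectors in the ball of radius $R$ in $\mathbb R^n$ at pairwise distance at least $R/2$. Each difference has norm at least $\frac R2\sqrt{b/n}$ on some block. The corresponding linear functions thus differ by at least $\frac38Ru\sqrt{b/n}$ at some test point. Since $Y=-Y$ and $Ru\le H$, clipping loses at most a factor of two. This gives $2^n$ functions at pairwise distance at least $c_1Ru\sqrt{b/n}$.

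*Parameters.* Let $x$ be $x_B$ or $x_R$, as appropriate, and put $\bar x=c_1^2x/10$. In the case of the ball, take $m=n$. For $x\ge2$, the relevant separation exceeds $2\epsilon$ whenever $n^{p-1}m\le b\bar x$.

Let $b$ be the largest power of two not exceeding $\min\{\ell,\bar x^{1/(p-1)}\}$. Then $b\asymp\ell$, and $b\ge2$ once $x\ge C$.

- For the bonuses with $p\le2$, take $m=b$, and let $n$ be the largest power of two not exceeding $\bar x^{1/(p-1)}$. Then $nm\asymp\ell x^{1/(p-1)}$.
- For the bonuses with $p\ge2$, and for the ball, let $m=n$ be the largest power of two not exceeding $(b\bar x)^{1/p}$. Then $n\ge b$ because $b^{p-1}\le\bar x$, and $n\asymp(\ell x)^{1/p}$.

In both cases $n^{p-1}m\le b\bar x$ and $\log|\mathcal Z_0|=O(\ell)$. The stated bounds follow. ∎

## C Proof of Theorem 3

Constants in this section depend only on $k$. Put $\alpha=\nu+d/2$. The RKHS of $k$ on $\mathbb R^d$ is the Sobolev space $H^\alpha(\mathbb R^d)$, with an equivalent norm. We realize the features $\phi(z)=\int_Gk(gz,\cdot)\,dg$ in its subspace of invariant functions.

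**Tubes.** Write $v(z,\rho)=\operatorname{vol}\mathcal T(z,\rho)$. We recall the standard inequality

$$v(z,\rho)\le v(z,t\rho)\le t^dv(z,\rho)\qquad(t\ge1).$$

For a finite set of centers, the second bound follows by shrinking each Voronoi cell towards its center. For a compact orbit, take increasing finite subsets with dense union.

Thus $\rho^{2\alpha}/v(z,\rho)$ increases continuously and strictly from $0$ to $\infty$, and $\rho_\eta(z)$ is well defined. Let $\omega$ be the volume of the unit ball. For $\eta\le1$, the bounds $\omega\rho^d\le v(z,\rho)\le\omega(1+\rho)^d$ give

$$(\omega\eta^2)^{1/(2\nu)}\le\rho_\eta(z)=O(1).$$

Tubes are balls for the pseudometric $\operatorname{dist}(y,Gz)$. By the Vitali covering lemma, there are at most $M_G(\eta)$ points $z_i\in\mathcal Z$ such that

$$\mathcal Z\subseteq\bigcup_i\mathcal T(z_i,5\rho_\eta(z_i)).\tag{8}$$

**Lower bound.** Take $M_G(\eta)$ disjoint tubes, and let $\mathcal T(z,\rho)$ be one of them. Convolve the indicator of $\mathcal T(z,\rho/2)$ with a smooth radial mollifier of radius $\rho/4$. The result $f$ is invariant, equals one at $z$, and vanishes outside the tube.

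For each fixed integer $j\ge0$, we have $\|f\|_{H^j}^2=O(\rho^{-2j}v(z,\rho))$. Interpolating between $j=0$ and $j=\lceil\alpha\rceil$ gives

$$\|f\|_{H^\alpha}^2=O(\rho^{-2\alpha}v(z,\rho))=O(\eta^{-2}).$$

Since $f$ vanishes at the other centers, $\phi(z)$ is at distance $\Omega(\eta)$ from the span of their features. Apply Lemma 4 with $\eta=C\epsilon/B$.

**Upper bound.** Let $|f|_{\alpha,U}$ be the Sobolev–Slobodeckij seminorm on $U$, defined using Euclidean norms of derivative tensors. It is invariant under orthogonal maps, and its square is superadditive over disjoint sets.

Let $U$ be a ball of radius $\rho$, and let $\Pi_U$ be the $L^2(U)$ projection onto polynomials of degree less than $\alpha$. The Bramble–Hilbert lemma (Dupont and Scott, 1980, which includes fractional orders), Sobolev embedding and scaling give

$$\|f-\Pi_Uf\|_{L^\infty(U)}=O\big(\rho^\nu|f|_{\alpha,U}\big).$$

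Let $U$ have center $z_i$ and radius $\rho=5\rho_\eta(z_i)$. A maximal $2\rho$-separated subset of $Gz_i$ has at least $v(z_i,\rho)/(\omega(3\rho)^d)$ points. It provides that many disjoint images of $U$ under $G$. For invariant $f$ of norm at most one, it follows that $|f|_{\alpha,U}^2=O(\rho^d/v(z_i,\rho))$. Hence

$$\|f-\Pi_Uf\|_{L^\infty(U)}^2=O\big(\rho^{2\alpha}/v(z_i,\rho)\big)=O(\eta^2).$$

The representers of the functionals $f\mapsto(\Pi_Uf)(y)$ span a space $E_i$ of dimension $O(1)$. We have shown that $\operatorname{dist}(\phi(y),E_i)=O(\eta)$ for $y\in U$. By invariance, this holds on the whole $i$-th tube in (8).

Write $\beta\sigma_X=B\|\Sigma^{1/2}\phi\|$ as in Appendix A. For each $i$, record the projection of $Q_0/B$ onto $E_i$ within $\eta$. Also record the compression of $\Sigma$ to $E_i$ within $\eta^2$ in operator norm. This needs $\exp(O(M_G(\eta)\log(e/\eta)))$ codewords. Two functions with the same codeword differ by $O(B\eta)$. Take $\eta=\epsilon/(CB)$.

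**Finite groups.** Put $\rho_0=(\omega\eta^2|G|)^{1/(2\nu)}$. Since $v(z,\rho)\le|G|\omega\rho^d$, every radius $\rho_\eta(z)$ lies in $[|G|^{-1/(2\nu)}\rho_0,\ \rho_0]$. By (8),

$$M_G(\eta)\ge\frac{\operatorname{vol}\mathcal Z}{|G|\omega(5\rho_0)^d}.$$

If the $|G|$ balls of radius $\rho_0$ centered at the points $gz$ are disjoint, then $\rho_\eta(z)=\rho_0$ and the tube has volume $|G|\omega\rho_0^d$. As $\eta\to0$, at most $(1+o(1))\operatorname{vol}(\mathcal Z)/(|G|\omega\rho_0^d)$ such tubes can be disjoint.

Every other tube lies within $O_G(\rho_0)$ of $\bigcup_{g\ne I}\ker(g-I)$, a finite union of proper subspaces. By volume, at most $O_G(\rho_0^{1-d})$ of those can be disjoint. Finally, $|G|\rho_0^d\asymp(\eta^2|G|^p)^{1/(p-1)}$. ∎

## D Proofs of the Regret Bounds

### D.1 Proof of Lemma 1

For $j\ge0$, let $u_j^2=2^{j(1-p)}|G|^{-p}$, so that $w(u_j)\le2C_02^j$. Nest subspaces attaining $w(u_j)$ as in Appendix A. This gives orthogonal spaces $E_j$ of dimension at most $2C_02^j$, whose closed sum contains all features. The component of $\phi(z)$ in $E_j$ has norm at most $u_{j-1}$ for $j\ge1$, and at most one for $j=0$.

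The determinant of a positive definite block matrix is at most the product of the determinants of its diagonal blocks. Applying the arithmetic–geometric mean inequality within each block gives

$$\Gamma=O\Big(\log(eT)+\sum_{j\ge1}2^j\log\big(1+(y/2^j)^p\big)\Big),\qquad y=(T/\lambda)^{1/p}/|G|.$$

Splitting the sum at $2^j=y$ and using $p>1$ shows that it is $O(y)$. ∎

### D.2 Two standard lemmas

Write $b_h^t=\sigma_h^t/\sqrt\lambda\le1$. The determinant lemma and the inequality $y\le2\log(1+y)$ on $[0,1]$ give, for any sequence of points,

$$\sum_{t\le T}b_h^t(z_h^t)^2\le2\Gamma.\tag{9}$$

**Lemma 5.** Fix a finite set $\mathcal V$ of invariant functions $\mathcal S\to[0,H]$, and put

$$\beta_0=C_1H\sqrt\lambda+H\sqrt{\Gamma+2\log(2H|\mathcal V|/\delta)}.$$

With probability at least $1-\delta/2$, for all $t\le T$, all $h$, all $\epsilon\ge0$, and every invariant $V:\mathcal S\to[0,H]$ within $\epsilon$ of $\mathcal V$,

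$$\big\|\widehat Q_h^t[V]-r_h-P_hV\big\|_{\Lambda_h^t}\le\beta_0+2\epsilon\sqrt T.$$

*Proof.* Let $\xi_i(V)=V(s_{h+1}^i)-P_hV(z_h^i)$. The estimation error equals

$$(\Lambda_h^t)^{-1}\Big(\sum_{i<t}\phi(z_h^i)\xi_i(V)-\lambda(r_h+P_hV)\Big).$$

The second term contributes at most $C_1H\sqrt\lambda$.

For the first, we use the self-normalized inequality in separable Hilbert spaces (Abbasi-Yadkori, 2013; Whitehouse et al., 2023). For predictable features $\phi_i$ and conditionally $H$-sub-Gaussian noise $\xi_i$, it states that with probability at least $1-\delta'$, for all $t$,

$$\Big\|\sum_{i<t}\phi_i\xi_i\Big\|_{(\Lambda^t)^{-1}}^2\le H^2\big(\log\det(\Lambda^t/\lambda)+2\log(1/\delta')\big).$$

Take a union bound over $h$ and $\mathcal V$. Changing $V$ by $\epsilon$ changes each $\xi_i$ by at most $2\epsilon$. The claim follows from $\|\sum_ic_i\phi_i\|_{(\Lambda^t)^{-1}}\le\|c\|_2$. ∎

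**Lemma 6.** Suppose an algorithm chooses a deterministic policy and functions $V_h^t:\mathcal S\to[0,H]$ at the start of each episode, with $V_{H+1}^t=0$. Suppose that with probability at least $1-\delta/2$, for all $t$ and $h$,

$$V_1^t(s_1^t)\ge V_1^\star(s_1^t)-H\epsilon,\qquad V_h^t(s_h^t)\le(r_h+P_hV_{h+1}^t+2\beta_1b_h^t)(z_h^t)+\epsilon.$$

Then, with probability at least $1-\delta$,

$$\mathcal R(T)\le2HT\epsilon+2\beta_1H\sqrt{2T\Gamma}+H\sqrt{2HT\log(2/\delta)}.$$

*Proof.* Subtract the Bellman equation of $\pi^t$ from the second inequality and sum over $h$ and $t$. This bounds the regret by $2HT\epsilon+2\beta_1\sum_{t,h}b_h^t(z_h^t)$ plus the sum of the martingale differences

$$P_h(V_{h+1}^t-V_{h+1}^{\pi^t})(z_h^t)-(V_{h+1}^t-V_{h+1}^{\pi^t})(s_{h+1}^t).$$

Each has conditional range at most $2H$. Apply the Azuma–Hoeffding inequality to their sum, and Cauchy–Schwarz with (9) to the bonuses. ∎

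### D.3 Proof of Corollary 1

Let $q=\max\{1/(p-1),2/p\}$, $B=(C_1+1)H$ and $R=2B$. Set

$$\epsilon^2=H^2\tau^{\frac q{q+1}}/T,\qquad \lambda=C\tau^{\frac q{q+1}}\log^5(eHT/\delta).$$

Then $x_B,x_R=O(\tau^{1/(q+1)})$. Theorem 1 gives $\log\mathcal N=O(\tau^{q/(q+1)}\log^5(eT))$, uniformly in $\lambda$. Lemma 1 gives $\Gamma=O(\log(eT)+\tau^{1/(p(q+1))})$.

Let $\mathcal V$ consist of zero and the functions $\max_a[Q(\cdot,a)]_0^j$, for $1\le j\le H$ and $Q$ in a minimal $\epsilon$-net of $\mathcal Q(B,R)$. For $C$ large enough, $\beta_0+2\epsilon\sqrt T\le B\sqrt\lambda$.

Work on the event of Lemma 5, and argue by backward induction on $h$. If $V_{h+1}^t$ is within $\epsilon$ of $\mathcal V$, the estimation error at step $h$ has $\Lambda_h^t$-norm at most $B\sqrt\lambda$. It is therefore at most $B\sigma_h^t$ pointwise and at most $B$ in $\mathcal H$. Thus $\|\widehat Q_h^t[V_{h+1}^t]\|_{\mathcal H}\le R$, so $V_h^t$ is also within $\epsilon$ of $\mathcal V$.

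The pointwise bound gives, by the same induction,

$$Q_h^\star\le Q_h^t\le r_h+P_hV_{h+1}^t+2B\sigma_h^t.$$

Lemma 6, with $\beta_1=B\sqrt\lambda$ and zero additive error, yields

$$\mathcal R(T)=\tilde O\Big(H^2\sqrt T\,\tau^{\frac{pq+1}{2p(q+1)}}\Big).$$

Substituting $q$ gives the stated $\kappa$. ∎

### D.4 Proof of Theorem 4

**A cover of the RKHS ball.** Put $R=C_1H$. Select $T$ points one at a time, each with posterior variance at least half the current supremum. This needs no interaction with the MDP. Variances decrease as points are added, so (9) shows that the resulting operator $\Lambda_0$ satisfies

$$\sup_z\|\phi(z)\|_{\Lambda_0^{-1}}^2\le4\Gamma/T.$$

Let $E$ be the span of the eigenvectors of $\Lambda_0/\lambda$ with eigenvalue above two. Then $\dim E\le\Gamma/\log2$. In $E$, the RKHS ball of radius $R$ contains the $\Lambda_0$-ball of radius $R\sqrt\lambda$. By volume comparison, it has an $R\sqrt\lambda$-net $\mathcal F$ in the $\Lambda_0$-norm with

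$$|\mathcal F|\le3^{\dim E}e^{\Gamma/2}\le e^{3\Gamma}.$$

If $\|f\|_{\mathcal H}\le R$, its component in $E^\perp$ has squared $\Lambda_0$-norm at most $2\lambda R^2$. Thus $\mathcal F$ approximates the whole RKHS ball in the supremum norm within

$$\epsilon=R\sqrt{12\lambda\Gamma/T}.$$

**The algorithm.** Write $V_f=\max_a[f(\cdot,a)]_0^H$, which is invariant for $f\in\mathcal H$, and set $f_{H+1}=0$. Let $\beta_0$ be as in Lemma 5 for $\mathcal V=\{V_f:f\in\mathcal F\}\cup\{0\}$.

In episode $t$, choose $(f_1,\dots,f_H)\in\mathcal F^H$ to maximize $V_{f_1}(s_1^t)$ subject to

$$\big|f_h-\widehat Q_h^t[V_{f_{h+1}}]\big|\le\beta_0b_h^t+\epsilon\quad\text{on }\mathcal Z,\ \text{for every }h.$$

If no tuple is feasible, choose any tuple. Act greedily with respect to $f_h$ at step $h$.

**Upper bound.** Going backwards from $f_{H+1}^\star=0$, choose $f_h^\star\in\mathcal F$ within $\epsilon$ of $r_h+P_hV_{f_{h+1}^\star}$. Assumption 1 makes this possible. By induction, $\|V_{f_1^\star}-V_1^\star\|_\infty\le H\epsilon$.

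On the event of Lemma 5 this tuple is always feasible, which gives the first condition of Lemma 6. Every feasible tuple satisfies

$$f_h\le r_h+P_hV_{f_{h+1}}+2\beta_0b_h^t+\epsilon.$$

The right side is nonnegative, so the inequality survives clipping. This gives the second condition, with $\beta_1=\beta_0$.

Take $\lambda=\tau^{1/(p+1)}$. By Lemma 1, $\Gamma=O(\lambda+\log(eT))$. Lemma 6 then gives

$$\mathcal R(T)=O\big(H^2\sqrt T\,(\lambda+\log(eHT/\delta))\big),$$

which is the stated bound.

**Lower bound.** Let $n=\lfloor\tau^{1/(p+1)}\rfloor$, $\mathcal S=\{\star,0,1\}$ and $\mathcal A=G\times\{\pm1\}^n$. The group acts on the first factor of $\mathcal A$. With $c_p=1/(2\zeta(p))$ and $z=(s,g,y)$, define

$$k(z,z')=\tfrac12\mathbf 1[s=s']+c_p|G|\,\mathbf 1[s=s'=\star,\ g=g']\sum_{m\le n}(m|G|)^{-p}y_my_m'.$$

Averaging replaces $|G|\mathbf 1[g=g']$ by one, so $k_G(z,z)\le1$. Keeping the three state features and the first $j\ge1$ action features leaves a squared residual of at most $|G|^{-p}j^{1-p}$. Hence Assumption 2 holds with $C_0=4$.

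Every episode starts at $\star$. The states $0$ and $1$ are absorbing, and $r_h=\mathbf 1[s=1]$. For $\theta\in\{\pm1\}^n$, the action $(g,y)$ moves $\star$ to $1$ with probability $\frac12+f_\theta(y)$, and to $0$ otherwise, where

$$f_\theta(y)=\frac c{\sqrt T}\sum_{m\le n}\theta_my_m,\qquad c=\min\{1/10,\sqrt{c_p}\}.$$

Since $n\le\sqrt T$, these probabilities lie in $[0.4,0.6]$. Also

$$\|\mathbf 1[s=\star]f_\theta\|_{\mathcal H}^2\le\frac{c^2n^{p+1}|G|^p}{c_pT}\le1.$$

The function $r_h+P_hV$ is the sum of $(V(1)-V(0))\mathbf 1[s=\star]f_\theta$ and a function of the state with values at most $H$, $H$ and $H+1$. Its squared norm is at most $H^2+2(2H^2+(H+1)^2)\le16H^2$. So Assumption 1 holds with $C_1=4$.

The regret of an episode is $2c(H-1)/\sqrt T$ times the number of coordinates with $y_m\ne\theta_m$. If two parameters differ in one coordinate, the Kullback–Leibler divergence between the laws of the whole interaction is at most

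$$T\cdot\frac{(2c/\sqrt T)^2}{0.24}\le0.17.$$

By Pinsker's inequality, their total variation distance is below $1/2$. For uniformly random $\theta$, each coordinate is therefore wrong with probability at least $1/4$ in each episode. The average regret is at least $c(H-1)n\sqrt T/2$. Since $n\ge\frac12\tau^{1/(p+1)}$, some $\theta$ attains the stated bound. ∎
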